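\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\LF}{L^2_{\mathbb F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}

\begin{document}

\title{The sharp dimension-free range of the maximum principle for McKean--Vlasov equations with anticipating law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study controlled McKean--Vlasov equations on $[0,T]$ whose Lipschitz coefficients depend on the law of the future state $X(t+\delta)$. Agram proved a maximum principle for them when $\delta$ is small and the control set is convex. We replace smallness by the condition $T<\tau$, where $\tau$ is the first zero of the solution of a scalar delay equation built from $\delta$ and four Lipschitz constants. Under this condition the state equation and the delayed adjoint equation are uniquely solvable. Pontryagin's principle holds for bounded convex control sets and data with bounded continuous first derivatives. A principle of Peng's type holds without convexity if the second derivatives are also bounded and continuous.

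In dimension $d\ge2$ the condition cannot be weakened. Whenever $T\ge\tau$, there is a problem with the given constants in which every control has a unique trajectory, optimal controls exist, and none of them has an adjoint process. We also compute the largest $\delta$ for which $\tau=\infty$.
\end{abstract}

\section{Introduction}

The stochastic maximum principle describes optimal controls through an adjoint backward stochastic differential equation (BSDE); see Bismut \cite{Bi} and, for nonconvex control sets, Peng \cite{Pe}. Mean-field versions were obtained in \cite{AD,CD} in the convex case and in \cite{BDL,BLM} in the general case. Agram \cite{A} introduced the dynamics with anticipating law
\begin{equation}\label{state}
\begin{cases}
dX(t)=b(t,X(t),P_{X(\bar t)},u(t))dt+\sigma(t,X(t),P_{X(\bar t)},u(t))dB(t),\quad t\in[0,T],\\
X(0)=x\in\R^d,\qquad \bar t:=(t+\delta)\wedge T,
\end{cases}
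\end{equation}
with the cost
\begin{equation}\label{cost}
J(u)=\E\Big[g(X(T),P_{X(T)})+\int_0^Tl(t,X(t),P_{X(\bar t)},u(t))dt\Big].
\end{equation}
She showed that the adjoint equation is a delayed BSDE whose terminal value involves the solution itself, and proved Pontryagin's principle \cite[Theorem 4.4]{A} for convex control sets and sufficiently small $\delta$. Our aim is to find out how large $\delta$ and $T$ may be.

Let $a$ be a one-sided Lipschitz constant of $b$ in the state and $\alpha$ a Lipschitz constant of $b$ in the law. Let $c$ and $\gamma$ be Lipschitz constants of $\sigma$ in the state and in the law. Put
\begin{equation}\label{Phi}
\Phi(r,s)=ar+\alpha s+\frac{(cr+\gamma s)^2}{2r},\qquad r>0,\ s\ge0.
\end{equation}
The \emph{critical horizon} $\tau=\tau(\delta;a,\alpha,c,\gamma)\in(0,\infty]$ is the time at which the solution of
\begin{equation}\label{z}
z'(s)=-\Phi(z(s),z(s-\delta)),\quad s>0,\qquad z(s)=1,\quad s\le0,
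\end{equation}
reaches zero. We prove the following.
\begin{enumerate}
\item If $T<\tau$, the state equation and the adjoint equation are uniquely solvable (Proposition \ref{forward}, Corollary \ref{adjsolv}). Pontryagin's principle holds for bounded convex control sets and $C^1_b$ data, as in \cite{A}. For $C^2_b$ data, a principle of Peng's type holds on any separable metric control space (Theorem \ref{main}).
\item If $T\ge\tau$ and $d\ge2$, both principles fail for some problem with these constants (Theorem \ref{sharp}). This problem has deterministic coefficients, a compact convex control set and a uniquely solvable state equation.
\item Let $\alpha+\gamma>0$. If $a+\alpha+\frac12(c+\gamma)^2\le0$, then $\tau=\infty$ for every $\delta$. Otherwise $\tau=\infty$ if and only if
\begin{equation}\label{dstar}
\delta\le\delta^*:=\max_{r>1}\frac{\log r}{a+\alpha r+\frac12(c+\gamma r)^2}
\end{equation}
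(Lemma \ref{tau}).
\end{enumerate}
Thus, for $d\ge2$, the maximum principle holds for all problems with given constants if and only if $T<\tau$. For $d=1$ we prove sufficiency in general, and necessity only when $c=\gamma=0$.

The closest earlier results on solvability are sufficient smallness conditions. Besides \cite{A}, we mention Agram \cite{A2}, Zheng and Zong \cite{ZZ}, and Delong and Imkeller \cite{DI}, who also show that delayed BSDEs can be ill posed. Wang \cite{W} treats anticipated laws in discrete time under monotonicity conditions. Buckdahn, Li, Li and Xing \cite{BLLX} allow the law of the whole path, and obtain uniqueness when this dependence is non-anticipating. The recent maximum principles in \cite{GMW,GXZ,HMP,SS} concern present or past laws. We know of no earlier sharp condition, and of no published principle of Peng's type, for \eqref{state}.

Several of our tools are borrowed. Positive comparison functions and the constant $1/e$ are classical for deterministic equations with deviating argument \cite{BHL,GL}. The spike variation follows \cite{Pe}, and the observation that averages of the first variation are negligible is from \cite{BDL,BLM}. The counterexample uses a rotating diffusion with deterministic radius, of the kind studied by Cox and Robinson \cite{CR}. We construct it in the given filtration by the coupling method of \'Emery and Schachermayer \cite{ES}.

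Section 2 fixes the notation and Section 3 treats the forward equation. Section 4 contains the maximum principle and the counterexample. The delayed BSDE is solved in Section 5, and two auxiliary lemmas are proved in the Appendix.

\section{Framework}

Fix $T,\delta\in(0,\infty)$ and put $T_\delta=(T-\delta)^+$. Let $B$ be an $m$-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,P)$, with completed natural filtration $\mathbb F=(\mathcal F_t)$. Vectors and matrices carry the Euclidean norm and inner product, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. We use two kinds of spaces:
\begin{itemize}
\item $S^k$, $k\ge2$, consists of the continuous adapted processes with $\E\sup_{t\le T}|X(t)|^k<\infty$;
\item $\LF$ consists of the progressively measurable processes with $\int_0^T\|X(t)\|^2dt<\infty$.
\end{itemize}
The space $\mathcal P_2(\R^d)$ carries the Wasserstein distance $W_2$, which satisfies $W_2(P_\xi,P_\eta)\le\|\xi-\eta\|$. The Dirac mass at zero is $P_0$. A tilde or a hat on a random object means that it is evaluated on an independent copy of $\Omega$, and $\tE$, $\hE$ integrate over that copy.

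The Lions derivative $\partial_\mu\varphi(\mu,\tilde x)$ is defined by requiring that $\partial_\mu\varphi(P_\xi,\xi)$ be the Fr\'echet gradient of $\xi\mapsto\varphi(P_\xi)$ on $L^2$; see \cite{BLPR,CD}. A function $\varphi(x,\mu)$ is $C^1_b$ if $\partial_x\varphi$ and $\partial_\mu\varphi$ exist and are bounded and jointly continuous. It is $C^2_b$ if, in addition, these derivatives have bounded jointly continuous derivatives in all their arguments. Let $\xi_\lambda=\xi+\lambda\eta$ and $f(\lambda)=\varphi(x+\lambda v,P_{\xi_\lambda})$. In these two classes, respectively, the chain rule gives
\begin{align}
f'(\lambda)&=\partial_x\varphi\cdot v+\tE[\partial_\mu\varphi(\tilde\xi_\lambda)\cdot\tilde\eta],\label{ch1}\\
f''(\lambda)&=\partial_x^2\varphi(v,v)+\tE[\partial_{\tilde x}\partial_\mu\varphi(\tilde\xi_\lambda)(\tilde\eta,\tilde\eta)]\notag\\
&\quad+\tE[(\partial_x\partial_\mu\varphi+\partial_\mu\partial_x\varphi)(\tilde\xi_\lambda)(v,\tilde\eta)]
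+\tE\hE[\partial_\mu^2\varphi(\tilde\xi_\lambda,\hat\xi_\lambda)(\tilde\eta,\hat\eta)].\label{ch2}
\end{align}

We recall two classical facts \cite{PP,YZ}. First, an SDE with a deterministic initial value and progressively measurable coefficients, uniformly Lipschitz in $x$ and bounded at $x=0$, has a unique solution $X$, which lies in every $S^k$. If $X'$ solves the same equation with processes $\beta$ and $\Sigma$ added to the drift and the diffusion coefficient, we say that $X'$ has \emph{defect} $(\beta,\Sigma)$. In that case
\begin{equation}\label{stab}
\E\sup_{t\le T}|X(t)-X'(t)|^k\le C_k\,\E\Big[\Big(\int_0^T|\beta|dt\Big)^k+\Big(\int_0^T|\Sigma|^2dt\Big)^{k/2}\Big],\qquad k\ge2.
\end{equation}
Second, a BSDE with terminal value in $L^2(\mathcal F_T)$ and a uniformly Lipschitz driver $f$ with $f(\cdot,0,0)\in\LF$ has a unique solution in $S^2\times\LF$.

\section{Solvability of the forward equation up to the critical horizon}

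Fix $a\in\R$ and $\alpha,c,\gamma\ge0$. The function $\Phi$ is homogeneous of degree one, and
\begin{equation}\label{ks}
\Phi(r,s)=k_0r+k_1s+k_2\frac{s^2}r,\qquad k_0=a+\frac{c^2}2,\quad k_1=\alpha+c\gamma,\quad k_2=\frac{\gamma^2}2.
\end{equation}
Equation \eqref{z} is solved by steps of length $\delta$, and $[0,\tau)$ is the maximal interval of its positive solution. Since $e^{k_0s}z(s)$ is nonincreasing there, $z(\tau-)=0$ if $\tau<\infty$. We then set $z(\tau)=0$.

\begin{lemma}\label{tau}
\begin{enumerate}
\item[(i)] The map $(\alpha,\gamma)\mapsto\tau\in(0,\infty]$ is continuous, and $\tau=\infty$ if $\alpha=\gamma=0$.
\item[(ii)] Let $\alpha+\gamma>0$. If $\Phi(1,1)\le0$, then $\tau=\infty$. If $\Phi(1,1)>0$, then $\tau=\infty$ if and only if \eqref{dstar} holds.
\end{enumerate}
\end{lemma}

The proof is in the Appendix.

\begin{example}
If $\alpha$ is the only nonzero constant, $\delta^*=1/(e\alpha)$. If $\gamma$ is the only one, $\delta^*=1/(e\gamma^2)$. The Lipschitz assumption of \cite[Section 4.1]{A} gives $a=\alpha=c=\gamma=C$, and then
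\[
\delta^*=\max_{r>1}\frac{\log r}{C(1+r)+\frac12C^2(1+r)^2}.
\]
This is about $0.095$ for $C=1$.
\end{example}

For $T\le\tau$ we call $y(t)=z(T-t)$ the \emph{profile}. It is positive on $(0,T]$, and
\begin{equation}\label{y}
y'(t)=\Phi(y(t),y(\bar t)),\quad 0<t\le T,\qquad y(T)=1.
\end{equation}
Moreover $y(0)>0$ if $T<\tau$, and $y(0)=0$ if $T=\tau$.

\begin{lemma}\label{comp}
Let $T\le\tau$, $K\ge0$ and $V(t)=\int_0^t\beta\,ds+\int_0^t\Sigma\,dB$ with $\beta,\Sigma\in\LF$. Suppose that for a.e.\ $t$
\[
\E[V(t)\cdot\beta(t)]\le a\|V(t)\|^2+\alpha Ky(\bar t)\|V(t)\|,\qquad
\|\Sigma(t)\|\le c\|V(t)\|+\gamma Ky(\bar t).
\]
Then $\|V(t)\|\le Ky(t)$ on $[0,T]$.
\end{lemma}

\begin{proof}
Put $\eta(t)=\|V(t)\|$. By It\^o's formula, $\eta$ is locally absolutely continuous on $\{\eta>0\}$, where $\eta'\le\Phi(\eta,Ky(\bar t))$ a.e. The last term of \eqref{ks} is nonincreasing in $r$. Hence \eqref{y} gives $(\eta-Ky)'\le k_0(\eta-Ky)$ a.e.\ on the relatively open set $\{\eta>Ky\}$. This set does not contain $0$, so $\eta-Ky$ vanishes at the left endpoint of each of its components. By Gronwall's lemma the set is empty.
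\end{proof}

When $T<\tau$, Lemma \ref{tau}(i) allows us to choose \emph{enlarged constants}
\begin{equation}\label{enl}
\alpha'>\alpha,\quad\gamma'>\gamma,\quad T<\tau(\delta;a,\alpha',c,\gamma'),\qquad
\vartheta:=\max(\alpha/\alpha',\gamma/\gamma')<1.
\end{equation}

Consider now the equation
\begin{equation}\label{sde}
dX(t)=b(t,X(t),P_{X(\bar t)})dt+\sigma(t,X(t),P_{X(\bar t)})dB(t),\qquad X(0)=x,
\end{equation}
with progressively measurable coefficients taking values in $\R^d$ and $\R^{d\times m}$.

\medskip\noindent\textbf{Assumptions (H.1)} For some $L<\infty$ and all values of the arguments,
\begin{align*}
(x-x')\cdot(b(t,x,\mu)-b(t,x',\mu))&\le a|x-x'|^2,\\
|b(t,x,\mu)-b(t,x',\mu')|&\le L|x-x'|+\alpha W_2(\mu,\mu'),\\
|\sigma(t,x,\mu)-\sigma(t,x',\mu')|&\le c|x-x'|+\gamma W_2(\mu,\mu'),\\
|b(t,0,P_0)|+|\sigma(t,0,P_0)|&\le L.
\end{align*}

\begin{proposition}\label{forward}
Assume (H.1) and $T<\tau$. Then \eqref{sde} has a unique solution $X\in S^2$, and $X\in S^k$ for all $k$. If $X'\in S^2$ solves \eqref{sde}, with its own law in the coefficients, up to a defect $(\beta,\Sigma)$, then \eqref{stab} holds. The constant depends only on $k,T,\delta$, the dimensions and the constants in (H.1).
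\end{proposition}

\begin{proof}
Let $y$ be the profile for the enlarged constants \eqref{enl}. Equip $C([0,T];L^2(\Omega))$ with the complete norm $|Z|_y=\sup_t\|Z(t)\|/y(t)$. Let $\Gamma(Z)$ solve the classical SDE obtained from \eqref{sde} by inserting the law $P_{Z(\bar t)}$. We have
\[
W_2(P_{Z(\bar t)},P_{Z'(\bar t)})\le|Z-Z'|_y\,y(\bar t).
\]
So Lemma \ref{comp} applies to $\Gamma(Z)-\Gamma(Z')$, with the enlarged constants and $K=\vartheta|Z-Z'|_y$. It gives $|\Gamma(Z)-\Gamma(Z')|_y\le\vartheta|Z-Z'|_y$. The unique fixed point of $\Gamma$ is the required solution.

Let $D^2$ be the expectation on the right of \eqref{stab} for $k=2$. The classical estimate gives $|\Gamma(X')-X'|_y\le CD$. Hence $|X-X'|_y\le\vartheta|X-X'|_y+CD$, and $\sup_tW_2(P_{X(t)},P_{X'(t)})\le CD$. Therefore $X'$ solves the classical SDE defining $\Gamma(X)$ with a defect that differs from $(\beta,\Sigma)$ by at most $CD$ pointwise. A second use of the classical estimate, with Jensen's inequality, proves the claim.
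\end{proof}

\section{The stochastic maximum principle and its range}

\subsection{Controlled dynamics}

Let $U$ be a separable metric space. The set $\mathcal U$ of admissible controls consists of all progressively measurable $U$-valued processes.

\medskip\noindent\textbf{Assumptions (H.2)} The coefficients $b,\sigma$ of \eqref{state} are progressively measurable and continuous in $u$. They satisfy (H.1) with constants independent of $u$.

\medskip
If $T<\tau$, each $u\in\mathcal U$ has a unique trajectory $X^u$ by Proposition \ref{forward}.

\subsection{Cost functional}

We minimize \eqref{cost} over $\mathcal U$. In the assumptions below, bounds are uniform in $(t,\omega,u)$, and derivatives have the same measurability as the functions themselves.

\medskip\noindent\textbf{Assumptions (H.3)} The cost $l$ is progressively measurable and continuous in $u$, and $g$ is $\mathcal F_T$-measurable. The values $l(t,0,P_0,u)$ and $g(0,P_0)$ are bounded. The functions $b,\sigma,l,g$ are $C^1_b$ in $(x,\mu)$.

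\medskip
We add one of the following two assumptions.

\medskip\noindent\textbf{Assumptions (H.4)} The set $U$ is a bounded convex subset of a Euclidean space. The functions $b,\sigma,l$ are also differentiable in $u$, and their first derivatives are bounded and jointly continuous in $(x,\mu,u,\tilde x)$.

\medskip\noindent\textbf{Assumptions (H.5)} The functions $b,\sigma,l,g$ are $C^2_b$ in $(x,\mu)$.

\medskip
Fix $u^*\in\mathcal U$ with trajectory $X^*$, and put $\Theta(t)=(t,X^*(t),P_{X^*(\bar t)},u^*(t))$. For $\varphi=b,\sigma,l$, we write $\varphi_x(t)$, $\varphi_u(t)$, $\varphi_{xx}(t)$, $\varphi_\mu(t,\tilde x)$ and $\varphi_{\mu\tilde x}(t,\tilde x)$ for the derivatives at $\Theta(t)$. For $v\in U$ and a process $V$, set
\begin{align*}
\Delta_v\varphi(t)&=\varphi(t,X^*(t),P_{X^*(\bar t)},v)-\varphi(\Theta(t)),\\
D\varphi(t)[V]&=\varphi_x(t)V(t)+\tE[\varphi_\mu(t,\tilde X^*(\bar t))\tilde V(\bar t)].
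\end{align*}
The derivatives of $g$ and $Dg[V]$ are defined in the same way at time $T$. Note that $|\Delta_v\varphi(t)|\le C(1+|X^*(t)|)$. Assumptions (H.2) and (H.3) are in force from now on.

\subsection{Variational SDE}

Let $v\in\mathcal U$ and $E_\eps=[t_0,t_0+\eps]\subset[0,T]$. The \emph{spike variation} $u^\eps$ equals $v$ on $E_\eps$ and $u^*$ elsewhere. Put
\[
Z^\eps=\eps^{-1/2}(X^{u^\eps}-X^*),\qquad \varsigma^\eps(t)=\eps^{-1/2}I_{E_\eps}(t)\Delta_{v(t)}\sigma(t),
\]
and let $Y^\eps$ solve the classical equation
\[
dY^\eps=b_xY^\eps dt+(\sigma_xY^\eps+\varsigma^\eps)dB,\qquad Y^\eps(0)=0.
\]

\begin{lemma}\label{var}
Assume (H.5) and $T<\tau$. The families $Y^\eps$ and $Z^\eps$ are bounded in every $S^k$, and $Z^\eps-Y^\eps\to0$ in $S^2$ as $\eps\to0$. For every $t$, both $Y^\eps(t)$ and $Z^\eps(t)$ tend to zero weakly in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
The bound for $Y^\eps$ follows from \eqref{stab}. The process $X^*$ solves the equation of $u^\eps$ with defect $-I_{E_\eps}(\Delta_vb,\Delta_v\sigma)$, so Proposition \ref{forward} bounds $Z^\eps$.

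The processes $\varsigma^\eps$ are bounded in $\LF$ and their supports shrink to a null set. Thus they tend to zero weakly. Since $Y^\eps(t)$ is the image of $\varsigma^\eps$ under a fixed bounded linear operator, it also tends to zero weakly.

Put $X'=X^*+\sqrt\eps\,Y^\eps$ and $e(t)=|Y^\eps(t)|+\|Y^\eps(\bar t)\|$. For $\varphi=b,\sigma$, formulas \eqref{ch1} and \eqref{ch2} give
\begin{multline*}
\varphi(t,X'(t),P_{X'(\bar t)},u^\eps(t))=\varphi(\Theta(t))+\sqrt\eps\,\varphi_x(t)Y^\eps(t)+I_{E_\eps}(t)\Delta_{v(t)}\varphi(t)\\
+\sqrt\eps\,\tE[\varphi_\mu(t,\tilde X^*(\bar t))\tilde Y^\eps(\bar t)]+O\big(\eps e(t)^2+\sqrt\eps\,I_{E_\eps}(t)e(t)\big).
\end{multline*}
The expectation $\tE[\,\cdot\,]$ is uniformly bounded, and it tends to zero for each $(t,\omega)$ by weak convergence. The $O$-term is $O(\eps)$ in $\LF$, and $\|\int_{E_\eps}|\Delta_vb|dt\|=O(\eps)$. So $X'$ solves the equation of $u^\eps$ with a defect for which the right side of \eqref{stab}, with $k=2$, is $o(\eps)$. By Proposition \ref{forward}, $Z^\eps-Y^\eps\to0$ in $S^2$. The weak convergence of $Z^\eps(t)$ follows.
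\end{proof}

\subsection{Adjoint processes}

The Hamiltonian is
\[
H(t,x,\mu,u,p,q)=l(t,x,\mu,u)+b(t,x,\mu,u)\cdot p+\sigma(t,x,\mu,u)\cdot q.
\]
We use the notation of Section 4.2 for $H$ as well, always with $(p,q)=(p(t),q(t))$. Define the $\mathcal F_{\bar t}$-measurable variables
\[
M(t)=\tE[\tilde H_\mu(t,X^*(\bar t))],\qquad N(t)=\tE[\tilde H_{\mu\tilde x}(t,X^*(\bar t))].
\]
The adjoint equation of \cite{A} reads
\begin{equation}\label{adj}
\begin{cases}
dp(t)=-\{H_x(t)+M(t-\delta)I_{[\delta,T]}(t)\}dt+q(t)dB(t),\\
p(T)=g_x+\tE[\tilde g_\mu(X^*(T))]+\int_{T_\delta}^TM(t)dt.
\end{cases}
\end{equation}
If $T<\tau$, it has a unique solution in $S^2\times\LF$. This is Corollary \ref{adjsolv}, whose proof does not use the results of the present section.

Under (H.5) put $\Xi(t)=H_{xx}(t)+N(t-\delta)I_{[\delta,T]}(t)$, and let $\sigma^j$ be the columns of $\sigma$. The second adjoint equation is
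\begin{equation}\label{adj2}
\begin{cases}
d\sP=-\Big\{b_x^\top\sP+\sP b_x+\sum_j\big(\sigma_x^{j\top}\sP\sigma_x^j+\sigma_x^{j\top}\sQ^j+\sQ^j\sigma_x^j\big)+\Xi\Big\}dt+\sum_j\sQ^jdB^j,\\
\sP(T)=g_{xx}+\tE[\tilde g_{\mu\tilde x}(X^*(T))]+\int_{T_\delta}^TN(t)dt.
\end{cases}
\end{equation}
Once $(p,q)$ is known, this is a classical linear BSDE with square integrable data. It has a unique solution in $S^2\times\LF$.

\begin{lemma}\label{dual}
Let $T$ be arbitrary and let $(p,q)\in S^2\times\LF$ solve \eqref{adj}. If $V(t)=\int_0^t\beta\,ds+\int_0^t\Sigma\,dB$ with $\beta,\Sigma\in\LF$, then
\begin{equation}\label{duality}
\E\,Dg[V]=\E\int_0^T\{p\cdot\beta+q\cdot\Sigma-DH(t)[V]\}dt.
\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $p\cdot V$. The two terms containing $M$ combine into one, since
\begin{equation}\label{shift}
\int_0^TI_{[\delta,T]}(t)M(t-\delta)\cdot V(t)dt+\int_{T_\delta}^TM(t)dt\cdot V(T)=\int_0^TM(t)\cdot V(\bar t)dt.
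\end{equation}
Exchanging the two copies of $\Omega$ gives $\E[M(t)\cdot V(\bar t)]=\E\tE[H_\mu(t,\tilde X^*(\bar t))\cdot\tilde V(\bar t)]$. The term with $g_\mu$ is treated in the same way.
\end{proof}

\subsection{Expansion of the cost}

For $v\in U$ define, under (H.4) and (H.5) respectively,
\[
\mathcal H_1(t,v)=H_u(t)\cdot(v-u^*(t)),\qquad
\mathcal H_2(t,v)=\Delta_vH(t)+\frac12\sum_j\sP(t)\Delta_v\sigma^j(t)\cdot\Delta_v\sigma^j(t).
\]

\begin{lemma}\label{exp}
Let $T<\tau$ and $v\in\mathcal U$.
\begin{enumerate}
\item[(a)] Under (H.4), $J(u^*+\eps(v-u^*))-J(u^*)=\eps\,\E\int_0^T\mathcal H_1(t,v(t))dt+o(\eps)$.
\item[(b)] Under (H.5), the spike variation satisfies $J(u^\eps)-J(u^*)=\E\int_{E_\eps}\mathcal H_2(t,v(t))dt+o(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be the perturbed control, $X=X^u$, $V=X-X^*$ and $\varpi=1+|p|+|q|$. Lemma \ref{dual} gives the exact identity
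\[
J(u)-J(u^*)=\E R_g+\E\int_0^TR_H(t)dt+\E\int_0^TA(t)dt,
\]
where
\begin{align*}
R_g&=g(X(T),P_{X(T)})-g(X^*(T),P_{X^*(T)})-Dg[V],\\
R_H(t)&=H(t,X(t),P_{X(\bar t)},u^*(t))-H(\Theta(t))-DH(t)[V],\\
A(t)&=H(t,X(t),P_{X(\bar t)},u(t))-H(t,X(t),P_{X(\bar t)},u^*(t)).
\end{align*}
Below, $o_\eps$ denotes an increment of derivatives of the data along the segment from $X^*$ to $X$, in absolute value and averaged over that segment. It is uniformly bounded, and it tends to zero in measure because $V\to0$ in $S^2$. Hence $\varpi o_\eps\to0$ in $L^2$ of the product of $[0,T]$ with the copies of $\Omega$.

(a) Proposition \ref{forward} gives $V=O(\eps)$ in $S^2$. By \eqref{ch1},
\[
|R_H(t)|\le C\varpi(t)\,\tE[o_\eps(|V(t)|+|\tilde V(\bar t)|)].
\]
The Cauchy--Schwarz inequality yields $\E\int|R_H|dt=o(\eps)$, and likewise $\E|R_g|=o(\eps)$. Finally $\eps^{-1}A\to\mathcal H_1(\cdot,v)$ in $L^1$ by dominated convergence.

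(b) Now $V=\sqrt\eps\,Z^\eps$. The process $A$ vanishes outside $E_\eps$. As $H$ is Lipschitz in $(x,\mu)$ with constant $C\varpi$,
\[
\E\int_{E_\eps}|A-\Delta_vH|dt\le C\sqrt\eps\int_{E_\eps}\|\varpi\|dt\le C\eps\Big(\int_{E_\eps}\|\varpi\|^2dt\Big)^{1/2}=o(\eps).
\]
By Taylor's formula, $R_H(t)$ equals $\eps/2$ times the expression \eqref{ch2} for $H$, taken at $\lambda=0$ in the direction $(Z^\eps(t),Z^\eps(\bar t))$, up to an error bounded by
\[
C\eps\,\varpi(t)\,\tE\hE\big[o_\eps\big(|Z^\eps(t)|^2+|\tilde Z^\eps(\bar t)|^2+|\hat Z^\eps(\bar t)|^2\big)\big].
\]
This error contributes $o(\eps)$, since $Z^\eps$ is bounded in $S^4$.

In each of the last two terms of \eqref{ch2}, one copy of $Z^\eps(\bar t)$ is integrated against a bounded derivative of $b$, $\sigma$ or $l$ that does not depend on $\eps$. By Lemma \ref{var}, this inner expectation tends to zero boundedly, for every value of the remaining variables. It can therefore be handled like $o_\eps$, and these terms also contribute $o(\eps)$. After an exchange of copies, the second term of \eqref{ch2} has expectation $\E[N(t)Z^\eps(\bar t)\cdot Z^\eps(\bar t)]$. We treat $R_g$ in the same way and shift time as in \eqref{shift}. The result is
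\[
\E R_g+\E\int_0^TR_Hdt=\frac\eps2\,\E\Big[\sP(T)Z^\eps(T)\cdot Z^\eps(T)+\int_0^T\Xi Z^\eps\cdot Z^\eps dt\Big]+o(\eps).
\]
Here $Z^\eps$ may be replaced by $Y^\eps$. Indeed, $Z^\eps\otimes Z^\eps-Y^\eps\otimes Y^\eps$ is bounded in $L^2$ and tends to zero in $L^1$, hence weakly in $L^2$, both at time $T$ and on $[0,T]\times\Omega$.

It\^o's formula and \eqref{adj2} now give
\[
\E\Big[\sP(T)Y^\eps(T)\cdot Y^\eps(T)+\int_0^T\Xi Y^\eps\cdot Y^\eps dt\Big]=\sum_j\E\int_0^T\sP\varsigma^{\eps,j}\cdot\varsigma^{\eps,j}dt+r_\eps,
\]
where the cross terms satisfy
\[
|r_\eps|\le C\Big(\E\int_0^T|\varsigma^\eps|^2|Y^\eps|^2dt\Big)^{1/2}\Big(\E\int_{E_\eps}(|\sP|^2+|\sQ|^2)dt\Big)^{1/2}\to0.
\]
The moment bounds for $X^*$ and $Y^\eps$ show that the first factor is bounded and that the stochastic integrals have mean zero. This proves (b).
\end{proof}

\subsection{Maximum principle below the critical horizon}

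\begin{theorem}[Maximum principle]\label{main}
Assume (H.2), (H.3) and $T<\tau(\delta;a,\alpha,c,\gamma)$. Let $u^*$ be optimal. Then \eqref{adj} has a unique solution $(p,q)\in S^2\times\LF$, and the following hold $dt\,dP$-a.e., for all $v\in U$.
\begin{enumerate}
\item[(a)] Under (H.4),
\[
\partial_uH(t,X^*(t),P_{X^*(\bar t)},u^*(t),p(t),q(t))\cdot(v-u^*(t))\ge0.
\]
\item[(b)] Under (H.5), with $\sP$ given by \eqref{adj2},
\[
\Delta_vH(t)+\frac12\sum_{j=1}^m\sP(t)\Delta_v\sigma^j(t)\cdot\Delta_v\sigma^j(t)\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Solvability is Corollary \ref{adjsolv}. Let $i=1$ in case (a) and $i=2$ in case (b). Optimality and Lemma \ref{exp} give $\E\int_0^T\mathcal H_i(t,v(t))dt\ge0$ for all $v\in\mathcal U$. In case (b) this uses Lebesgue's differentiation theorem at a.e.\ $t_0$.

Fix $v_0\in U$. Take $v=v_0$ on the progressive set $\{\mathcal H_i(t,v_0)<0\}$ and $v=u^*$ elsewhere. Since $\mathcal H_i(t,u^*(t))=0$, this set is null. To conclude, let $v_0$ run through a countable dense subset of $U$ and use continuity in $v$.
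\end{proof}

\subsection{Failure at and beyond the critical horizon}

Let $d\ge2$. We identify $\R^2$ with the first coordinate plane of $\R^d$ and write $x^\perp=(-x_2,x_1,0,\dots,0)$. The following lemma, proved in the Appendix, allows $\int_0^Ts^2dt$ to be infinite.

\begin{lemma}\label{rot}
Let $s:(0,T]\to[0,\infty)$ be continuous. There are a progressively measurable process $\kappa$ with values $\pm1$ and an adapted process $\xi$ on the unit circle of $\R^2$, continuous on $(0,T]$, such that on every compact subinterval of $(0,T]$
\begin{equation}\label{circle}
d\xi=\kappa s\,\xi^\perp dB^1-\tfrac12s^2\xi\,dt.
\end{equation}
\end{lemma}

\begin{theorem}[Sharpness]\label{sharp}
Let $T\ge\tau(\delta;a,\alpha,c,\gamma)$. Suppose that $d\ge2$, or that $d=1$ and $c=\gamma=0$. There is a problem satisfying (H.2)--(H.5) with these constants, with a compact convex control set and deterministic data continuous in time, such that:
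\begin{enumerate}
\item[(i)] for every $u\in\mathcal U$, equation \eqref{state} has exactly one solution in $S^2$;
\item[(ii)] an optimal control exists;
\item[(iii)] for every optimal control, \eqref{adj} has no solution in $S^2\times\LF$.
\end{enumerate}
There are also coefficients satisfying (H.1) for which \eqref{sde} has infinitely many solutions.
\end{theorem}

\begin{proof}
By Lemma \ref{tau}(i), we can multiply $\alpha$ and $\gamma$ by a common factor in $(0,1]$ so that $T=\tau$. This only strengthens (H.1). Then $\alpha+\gamma>0$ and $y(0)=0$. The function $r(t)=y(\bar t)$ is Lipschitz and bounded away from zero, and $r(T)=1$. We write the proof for $d\ge2$. For $d=1$ and $c=\gamma=0$, take $U=[-1,1]$, $\sigma=0$ and $\xi^*=1$ below.

\emph{Step 1: the data.} Put
\[
\psi(x)=\log\frac{1+|x|^2}2,\qquad F(t,\mu)=r(t)\Big(1+\tanh\int\psi\big(x/r(t)\big)\mu(dx)\Big).
\]
We have $|\nabla\psi|\le1$, and $\nabla\psi(x)=x$ when $|x|=1$. The function $F$ is $C^2_b$ and $1$-Lipschitz in $\mu$, and $0<F<2r$. Jensen's inequality gives $\E\psi(\zeta)\le\log\frac{1+\|\zeta\|^2}2$, with equality only if $|\zeta|$ is constant. Consequently
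\begin{align}
\|\zeta\|\le Kr(t),\ K>1&\ \Longrightarrow\ F(t,P_\zeta)\le r(t)(1+\tanh(K-1))<Kr(t),\label{F1}\\
\|\zeta\|\le r(t)&\ \Longrightarrow\ F(t,P_\zeta)\le r(t),\text{ with equality iff }|\zeta|=r(t)\text{ a.s.}\label{F2}
\end{align}

Let $R=\max y$. Choose a smooth, bounded, concave, nondecreasing function $\chi_0$ on $[0,\infty)$ with $\chi_0(s)=s$ for $s\le R$ and $\chi_0(s)<s$ for $s>R$, constant for large $s$. The map $\chi(x)=\chi_0(|x|)x/|x|$, with $\chi(0)=0$, is smooth and $1$-Lipschitz. Take $X(0)=0$ and
\begin{gather*}
U=\{u=(\xi,\kappa)\in\R^2\times\R:\ |\xi|\le1,\ |\kappa|\le1\},\qquad l=0,\qquad g(x,\mu)=-F(T,\mu),\\
b=ax+\alpha F(t,\mu)\xi,\qquad\sigma^1=\kappa\big(c\chi(x)+\gamma F(t,\mu)\xi\big)^\perp,\qquad\sigma^j=0\quad(j\ge2).
\end{gather*}
These data satisfy (H.2)--(H.5).

\emph{Step 2: proof of (i).} Fix $u\in\mathcal U$. Let $\mathcal K$ be the set of continuous functions $\phi:[0,T]\to[0,2]$. For $\phi\in\mathcal K$, let $X_\phi$ solve the classical SDE in which $F$ is replaced by $\phi(t)r(t)$, and put
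\[
\Psi(\phi)(t)=1+\tanh\E\psi\big(X_\phi(\bar t)/r(t)\big).
\]
Solutions of \eqref{state} correspond exactly to fixed points of $\Psi:\mathcal K\to\mathcal K$. Lemma \ref{comp} gives $\|X_\phi(t)-X_{\phi'}(t)\|\le|\phi-\phi'|_\infty y(t)$. So the arguments of $\tanh$ differ by at most $|\phi-\phi'|_\infty$. As $\tanh$ strictly decreases distances and $[0,T]$ is compact,
\[
|\Psi(\phi)-\Psi(\phi')|_\infty<|\phi-\phi'|_\infty\qquad\text{for }\phi\ne\phi'.
\]
Thus $\Psi$ is continuous and has at most one fixed point. The bounds $\|X_\phi(t)-X_\phi(t')\|\le C|t-t'|^{1/2}$ are uniform on $\mathcal K$, so $\Psi(\mathcal K)$ is equicontinuous. Schauder's theorem provides a fixed point $\phi$.

Let $K=|\phi|_\infty$. Lemma \ref{comp}, applied to $X^u$ itself, gives $\|X^u(t)\|\le Ky(t)$. If $K>1$, then \eqref{F1} gives $\phi<K$ everywhere, which is impossible. Hence
\begin{equation}\label{bound}
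\|X^u(t)\|\le y(t),\qquad F(t,P_{X^u(\bar t)})\le r(t),\qquad J(u)\ge-1.
\end{equation}

\emph{Step 3: proof of (ii).} Apply Lemma \ref{rot} with $s=c+\gamma r/y$, and call the resulting control $u^*=(\xi^*,\kappa^*)$. Put $X^*=y\xi^*$ and $X^*(0)=0$. Equation \eqref{y} says that $y'-\frac12s^2y=ay+\alpha r$. Therefore
\begin{equation}\label{ext}
dX^*=(aX^*+\alpha r\xi^*)dt+\kappa^*(cX^*+\gamma r\xi^*)^\perp dB^1.
\end{equation}
This holds from time zero, because the integrands are bounded and $X^*(0+)=0$. Since $|X^*(t)|=y(t)$, we have $\chi(X^*)=X^*$ and $F(t,P_{X^*(\bar t)})=r(t)$. So $X^*$ is the trajectory of $u^*$ and $J(u^*)=-1$. By \eqref{bound}, $u^*$ is optimal.

\emph{Step 4: proof of (iii).} Let $u$ be any optimal control. Write $X=X^u$, $\eta(t)=\|X(t)\|$ and $f(t)=F(t,P_{X(\bar t)})$. By \eqref{F2}, $|X(T)|=1$ a.s. Thus $y^2-\eta^2$ vanishes at $0$ and at $T$. It\^o's formula and \eqref{y} give
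\[
(y^2-\eta^2)'\ge2a(y^2-\eta^2)+2\alpha[ry-f\eta]+\big[(cy+\gamma r)^2-(c\|\chi(X)\|+\gamma f)^2\big].
\]
The last two terms are nonnegative by \eqref{bound}. Multiplying by $e^{-2at}$ and integrating, we see that both vanish a.e.

Since $\alpha+\gamma>0$, it follows that $f=r$ a.e. By \eqref{F2}, $|X(\bar t)|=r(t)$ a.s., and hence
\begin{equation}\label{euler}
\tE[\partial_\mu F(t,P_{X(\bar t)},\tilde X(\bar t))\cdot\tilde X(\bar t)]=r(t)=f(t)
\end{equation}
for a.e.\ $t$ and for $t=T$. If $c>0$, we also obtain $\|\chi(X)\|=y\ge\|X\|$ for a.e.\ $t$. This forces $|X|\le R$, so that $\partial_x\chi(X)X=\chi(X)$.

Taking derivatives along $(X,u)$, we conclude that $Db(t)[X]$ and $D\sigma(t)[X]$ are exactly the drift and the diffusion coefficient of $X$. Suppose that \eqref{adj} had a solution. For $V=X$, the right side of \eqref{duality} would be zero. By \eqref{euler} at $t=T$, the left side equals $-1$. This contradiction proves (iii).

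\emph{Step 5: nonuniqueness.} The coefficients
\[
b=ax+\alpha W_2(\mu,P_0)\xi^*(t),\qquad\sigma^1=\kappa^*(t)\big(cx+\gamma W_2(\mu,P_0)\xi^*(t)\big)^\perp,
\]
with the other columns zero, satisfy (H.1). By \eqref{ext}, $\lambda X^*$ solves \eqref{sde} with $x=0$ for every $\lambda\ge0$.
\end{proof}

\begin{remark}
Theorem \ref{sharp} concerns the whole class of problems with given constants, and the principle in the form of \cite{A}, where the cost has multiplier one. An individual problem may satisfy the principle beyond $\tau$. For $d=1$ and $(c,\gamma)\ne(0,0)$, the theorem gives failure for $T\ge\tau(\delta;a,\alpha,0,0)$, but we do not determine the exact threshold.
\end{remark}

\section{Solvability of the delayed BSDE up to the critical horizon}

We solve a nonlinear equation that contains \eqref{adj}. Suppose that each pair $(Y,Z)\in\LF\times\LF$ determines a progressively measurable driver $f^{Y,Z}(t,p,q)$ and a terminal value $\zeta^{Y,Z}\in L^2(\mathcal F_T)$. Consider
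\begin{equation}\label{bsde}
dp(t)=-f^{p,q}(t,p(t),q(t))dt+q(t)dB(t),\qquad p(T)=\zeta^{p,q}.
\end{equation}

\noindent\textbf{Assumptions (H.6)}
\begin{enumerate}
\item Each $f=f^{Y,Z}$ satisfies $f(\cdot,0,0)\in\LF$ and
\begin{gather*}
(p-p')\cdot(f(t,p,q)-f(t,p',q))\le a|p-p'|^2,\\
|f(t,p,q)-f(t,p',q')|\le L|p-p'|+c|q-q'|.
\end{gather*}
\item Put $D(t)=\alpha\|Y(t)-Y'(t)\|+\gamma\|Z(t)-Z'(t)\|$. For all $p,q\in\LF$ and a.e.\ $t$,
\[
\|(f^{Y,Z}-f^{Y',Z'})(t,p(t),q(t))\|\le D(t-\delta)I_{[\delta,T]}(t),\qquad
\|\zeta^{Y,Z}-\zeta^{Y',Z'}\|\le\int_{T_\delta}^TD(t)dt.
\]
\end{enumerate}

\begin{remark}
As in \eqref{adj}, the delayed terms are absent for $t<\delta$. The general BSDE of \cite[Section 5]{A} uses the convention $p(t)=p(0)$ for $t<0$ instead. We do not treat that additional dependence on $p(0)$.
\end{remark}

\begin{theorem}\label{backward}
Under (H.6) and $T<\tau$, equation \eqref{bsde} has a unique solution in $S^2\times\LF$.
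\end{theorem}

\begin{proof}
In this proof $\alpha,\gamma$ stand for the enlarged constants \eqref{enl}, and $y$, $k_1$, $D$ are formed with them. The bounds in the second part of (H.6) then hold with $\vartheta D$ in place of $D$.

We first construct a weight. Put
\[
\rho(t)=\frac{y(\bar t)}{y(t)},\qquad k=2a+c^2+k_1\rho,\qquad h=\gamma^2+\frac{k_1}\rho>0.
\]
Equation \eqref{y} becomes $(y^2)'=(k+h\rho^2)y^2$. The linear Volterra equation
\[
\pi(t)=1+\int_{(t-\delta)^+}^th\rho^2\pi\,ds
\]
has a bounded nonnegative kernel, and hence a Lipschitz solution $\pi\ge1$. Set $w=y^2/\pi$. Using $(h\rho^2\pi)(t)=y(\bar t)^2(h/w)(t)$, we find
\begin{equation}\label{w}
w'(t)=k(t)w(t)+w(t)^2\,\frac hw(t-\delta)I_{[\delta,T]}(t)\ \text{ a.e.},\qquad
w(T)\int_{T_\delta}^T\frac hw\,dt=\frac{\pi(T)-1}{\pi(T)}<1.
\end{equation}
As $\alpha,\gamma>0$, the formula
\[
|(Y,Z)|_w^2=\int_0^T\frac wh\big(\alpha\|Y(t)\|+\gamma\|Z(t)\|\big)^2dt
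\]
defines an equivalent norm on $\LF\times\LF$.

Let $\Gamma(Y,Z)$ solve the classical BSDE with data $(f^{Y,Z},\zeta^{Y,Z})$. Write $(\bar p,\bar q)=\Gamma(Y,Z)-\Gamma(Y',Z')$, $r(t)=\|\bar p(t)\|$ and $s(t)=\|\bar q(t)\|$. It\^o's formula for $w|\bar p|^2$ gives
\[
\int_0^T(w'r^2+ws^2)dt\le\vartheta^2w(T)\Big(\int_{T_\delta}^TD\,dt\Big)^2+2\int_0^Tw\big(ar^2+crs+\vartheta rD(t-\delta)I_{[\delta,T]}\big)dt.
\]
By the Cauchy--Schwarz inequality and \eqref{w}, the first term on the right is at most $\vartheta^2\int_{T_\delta}^T(w/h)D^2dt$. For $t\ge\delta$,
\[
2\vartheta w(t)r(t)D(t-\delta)\le w(t)^2r(t)^2\,\frac hw(t-\delta)+\vartheta^2\Big(\frac whD^2\Big)(t-\delta).
\]
Inserting the equation for $w'$, we arrive at
\[
\int_0^Tw\{k_1\rho r^2+(s-cr)^2\}dt\le\vartheta^2\int_0^T\frac whD^2dt.
\]
Another use of the Cauchy--Schwarz inequality gives
\[
(\alpha r+\gamma s)^2=\big(k_1r+\gamma(s-cr)\big)^2\le h\,\{k_1\rho r^2+(s-cr)^2\}.
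\]
Hence $|(\bar p,\bar q)|_w\le\vartheta|(Y-Y',Z-Z')|_w$. The unique fixed point of $\Gamma$ is the solution.
\end{proof}

\begin{corollary}\label{adjsolv}
Under (H.2) and (H.3), the adjoint equation \eqref{adj} satisfies (H.6). In particular, it has a unique solution in $S^2\times\LF$ if $T<\tau$.
\end{corollary}

\begin{proof}
Let $M^{Y,Z}$ be $M$ with $(Y,Z)$ in place of $(p,q)$. Use it to define $\zeta^{Y,Z}$ as in \eqref{adj}, and put
\[
f^{Y,Z}(t,p,q)=l_x(t)+b_x(t)^\top p+\sum_j\sigma_x^j(t)^\top q^j+M^{Y,Z}(t-\delta)I_{[\delta,T]}(t).
\]
By (H.1), $b_xv\cdot v\le a|v|^2$, $|b_xv|\le L|v|$ and $|\sigma_xv|\le c|v|$. This gives the first part of (H.6). By (H.1) and \eqref{ch1}, for $\eta\in L^2(\Omega)$,
\[
|\tE[b_\mu(t,\tilde X^*(\bar t))\tilde\eta]|\le\alpha\|\eta\|,\qquad
|\tE[\sigma_\mu(t,\tilde X^*(\bar t))\tilde\eta]|\le\gamma\|\eta\|.
\]
Exchanging the copies of $\Omega$, we get $\E[(M^{Y,Z}-M^{Y',Z'})(t)\cdot\eta]\le D(t)\|\eta\|$. So $\|(M^{Y,Z}-M^{Y',Z'})(t)\|\le D(t)$, which gives the second part.
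\end{proof}

By Theorem \ref{sharp}(iii), the condition $T<\tau$ in Theorem \ref{backward} cannot be weakened when $d\ge2$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{tau}]
(i) If $\alpha=\gamma=0$, then $z(s)=e^{-k_0s}$ for $s\ge0$. In general, for $S<\tau$, continuous dependence for ordinary differential equations applies step by step on $[0,S]$. Solutions for nearby parameters thus exist on $[0,S]$ and are uniformly close to $z$. So $\tau$ is lower semicontinuous.

For upper semicontinuity, let $\tau<\infty$, so that $k_1+k_2>0$. Choose $s_0>0$ with $z\ge2s_0$ on $(-\infty,\tau-\delta/2]$. By \eqref{ks} there are $r_0,\eta>0$ such that $\Phi(r,s)\ge\eta$ for $r\le r_0$, $s\ge s_0$ and all nearby parameters. Given $\eps\in(0,\delta/2)$, choose $S\in((\tau-\delta/2)^+,\tau)$ with $z(S)<\min(r_0,\eta\eps)$. For parameters close enough, the perturbed solution satisfies the same inequality at $S$ and is at least $s_0$ on $(-\infty,\tau-\delta/2]$. On $[S,S+\eps]$ its derivative is then at most $-\eta$ for as long as it is positive. It therefore vanishes before $\tau+\eps$.

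(ii) We adapt the method of the generalized characteristic equation \cite{GL}. The continuous function $\lambda=-z'/z$ satisfies
\begin{equation}\label{char}
\lambda(s)=\Phi\Big(1,\exp\int_{(s-\delta)^+}^s\lambda\Big),\qquad0\le s<\tau,
\end{equation}
and $\Phi(1,\cdot)$ is strictly increasing.

Suppose that $\nu\ge\Phi(1,e^{\nu\delta})$ for some $\nu\ge0$. If $\lambda(0)=\nu$, then $\nu=\Phi(1,1)=0$ and $z\equiv1$. Otherwise $\lambda(0)<\nu$. At a first time $s$ with $\lambda(s)=\nu$, the integral in \eqref{char} would be less than $\nu\delta$, giving $\lambda(s)<\nu$. So $\lambda<\nu$ throughout, $z(s)\ge e^{-\nu s}$, and $\tau=\infty$. If $\Phi(1,1)\le0$, we can take $\nu=0$. If $\Phi(1,1)>0$, then $\Phi(1,r)\ge\eta r$ on $[1,\infty)$ for some $\eta>0$. The maximum in \eqref{dstar} is thus attained, and the substitution $r=e^{\nu\delta}$ shows that $\nu$ exists exactly when $\delta\le\delta^*$.

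Conversely, let $\Phi(1,1)>0$ and $\tau=\infty$. By \eqref{char}, $\lambda$ has no first zero, so $z$ decreases. Hence $z'(s)\le-\eta z(s-\delta)$. Integration over $[s,s+\delta/2]$ gives $z(s)\ge\frac{\eta\delta}2z(s-\delta/2)$ for $s\ge0$. Applying this twice, we see that $z(s-\delta)/z(s)$ is bounded, and so is $\lambda$. By \eqref{char}, the finite number $\nu=\liminf_{s\to\infty}\lambda(s)\ge0$ satisfies $\nu\ge\Phi(1,e^{\nu\delta})$. Thus $\delta\le\delta^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rot}]
If $d\theta=\kappa s\,dB^1$ with $\kappa=\pm1$, then $\xi=(\cos\theta,\sin\theta)$ satisfies \eqref{circle}. When $\int_0^Ts^2dt<\infty$, take $\kappa=1$ and $\theta(0)=0$.

Otherwise we use successive mirror couplings, as in \cite{ES}. Choose $T=t_0>t_1>\cdots\downarrow0$ so that a centred Gaussian variable of variance $4\int_{t_n}^{t_{n-1}}s^2dt$ lies in $[-2\pi,2\pi]$ with probability at most $2^{-n}$. We define signs $\kappa_n$ and angles $\theta_n(t)=\int_{t_n}^t\kappa_ns\,dB^1$ on $[t_n,T]$ by induction, starting from $\kappa_1=1$. Put $\kappa_{n+1}=1$ on $[t_{n+1},t_n]$, and
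\[
W_n(t)=2\int_{t_n}^t\kappa_ns\,dB^1,\qquad
S_n=T\wedge\inf\{t\ge t_n:\ \theta_{n+1}(t_n)-W_n(t)\in2\pi\mathbb Z\}.
\]
Set $\kappa_{n+1}=-\kappa_n$ on $(t_n,S_n]$ and $\kappa_{n+1}=\kappa_n$ on $(S_n,T]$. Then
\[
\theta_{n+1}(t)-\theta_n(t)=\theta_{n+1}(t_n)-W_n(t\wedge S_n),\qquad t\ge t_n.
\]
The continuous martingale $W_n$ has a deterministic bracket, so it is Gaussian. With probability at least $1-2^{-n}$ we have $|W_n(t_{n-1})|>2\pi$. On this event the two angles meet modulo $2\pi$ before $t_{n-1}$. So $\kappa_{n+1}=\kappa_n$ and $\theta_{n+1}=\theta_n$ modulo $2\pi$ on $[t_{n-1},T]$.

By the Borel--Cantelli lemma, almost surely the sequence $(\kappa_n,\cos\theta_n,\sin\theta_n)$ is eventually constant in $n$ on each compact subinterval of $(0,T]$. Its limit $(\kappa,\xi)$ is progressively measurable, and $\xi$ is continuous on $(0,T]$. Equation \eqref{circle} passes to the limit by dominated convergence for stochastic integrals.
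\end{proof}

\end{document}
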